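# A Short Proof of the Convergence of Huber Regression Under Dense Outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tsakonas, Jaldén, Sidiropoulos and Ottersten proved that the Huber regression estimate converges at a $\sqrt n$-rate when any fixed fraction, smaller than one, of the measurements is grossly corrupted. Their setting has fixed dimension, i.i.d. standard Gaussian regressors, Gaussian noise, and outliers independent of both. We give a shorter proof of their theorem, with the same constant. It combines two scalar inequalities with the weak law of large numbers and Markov's inequality. It needs no local strong convexity, eigenvalue estimate, bound on the largest regressor, or covering argument. With standard concentration tools, its first half also yields the finite-sample bound of d'Orsi, Novikov and Steurer for Gaussian regressors.**

***Index Terms*—Dense outliers, fourth moment method, Huber estimator, rate of convergence.**

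## I. Introduction

A single gross error can move a least squares fit arbitrarily far. The classical remedy of Huber [1] replaces the squared residual by the penalty

$$\rho(u)\triangleq\begin{cases}u^2,&|u|\le\lambda/2,\\ \lambda|u|-\lambda^2/4,&|u|>\lambda/2,\end{cases}\tag{1}$$

where $\lambda>0$ is a tuning parameter. The derivative $\psi\triangleq\rho'$ is nondecreasing, satisfies $|\psi|\le\lambda$, and has slope $2$ on $[-\lambda/2,\lambda/2]$.

Tsakonas *et al.* [2] showed that, for Gaussian regressors and noise, this estimator tolerates any fixed fraction of outliers below one, provided that the outliers are independent of the rest of the data. D'Orsi, Novikov and Steurer [3] later obtained the optimal sample size as a function of the dimension. They gave two technically similar proofs, one extending the strong convexity argument of [2] by a covering argument, and one viewing the estimator as a high-dimensional median. The approach was carried over to structured problems in [4].

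The aim of this letter is a simpler proof of the theorem of [2]. The difficulty is that the direction of the estimation error depends on the data, so the clean measurements must be shown to resist an error in every direction at once. We bound this resistance from below by a polynomial in the direction. A polynomial has finitely many coefficients, and so the ordinary law of large numbers handles all directions together.

*Notation:* Vectors are set in bold, $\|\cdot\|$ is the Euclidean norm, and $\mathbb I(\cdot)$ is the indicator of an event. The standard Gaussian tail function is $Q(\cdot)$. The mean of the chi distribution with $p$ degrees of freedom is $\mu_p\triangleq\sqrt2\,\Gamma[(p+1)/2]/\Gamma(p/2)$.

## II. Main Contribution and Context

As in [2], the measurements are

$$y_i=\mathbf d_i^{\mathrm T}\boldsymbol\omega_0+o_i+e_i,\qquad i=1,\dots,n,\tag{2}$$

where $\boldsymbol\omega_0\in\mathbb R^p$ is unknown, and the regressors $\mathbf d_i\sim\mathcal N(\mathbf 0,\mathbf I_p)$ and noise variables $e_i\sim\mathcal N(0,\sigma^2)$ are all independent. The outlier vector $\mathbf o=(o_i)_{i=1}^n$, deterministic or random, is independent of $\{\mathbf d_i,e_i\}_{i=1}^n$. It has at most $\lfloor\kappa_on\rfloor$ nonzero entries, for a fixed $0\le\kappa_o<1$, and is otherwise arbitrary. A *Huber estimate* is any

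$$\hat{\boldsymbol\omega}\in\arg\min_{\boldsymbol\omega}\sum_{i=1}^n\rho(y_i-\mathbf d_i^{\mathrm T}\boldsymbol\omega).\tag{3}$$

One always exists, since the cost is a continuous and coercive function of the fitted values. Our contribution is the proof, in Section III, of the following result.

*Theorem 1 ([2, Th. 1]):* Assume the model (2), and fix $\lambda>0$ and $0<v<1$. There is an $n_0$, depending only on $p,\sigma,\kappa_o,\lambda$ and $v$, such that for each $n\ge n_0$, with probability at least $1-v$, every Huber estimate satisfies

$$\|\hat{\boldsymbol\omega}-\boldsymbol\omega_0\|\le\frac{K_0}{(1-\kappa_o)\sqrt n},\qquad K_0\triangleq\frac{\Gamma[(p+1)/2]}{\Gamma(p/2)}\,\frac{4\lambda\sqrt2}{v\left[1-2Q\!\left(\frac{\lambda}{4\sigma}\right)\right]}.\tag{4}$$

*Relation with earlier proofs:* The simplest earlier proof known to us is that of [2], especially in the condensed form outlined in [3, Sec. 2.1]. It has four components:

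1. control of the largest $\|\mathbf d_i\|$, which gives a ball around $\boldsymbol\omega_0$ on which a fixed set of residuals stays in the quadratic part of $\rho$;
2. a lower bound on the least eigenvalue of the corresponding random Gram matrix;
3. a strong convexity argument on that ball, followed by a passage from the local minimizer to the global one;
4. a bound on the gradient of the cost at $\boldsymbol\omega_0$.

We keep the fourth component as it is in [2]. The first three are replaced by the scalar inequalities (6) and (8) and the weak law of large numbers. Inequality (6) holds for errors and regressors of any size, so there is no ball to choose and no regressor to discard.

The individual devices have precedents. Testing monotone estimating equations along the direction of the error is classical, see, e.g., [5], and is in the spirit of the median viewpoint of [3]. Bounded minorants of the square appear in the small-ball method [6] and in analyses of restricted strong convexity [7], [8], where they are handled by empirical process theory. Quartic minorants underlie the fourth moment method [9]. What we add is their combination, in which (6) separates the size of the error from its direction and (8) makes uniformity over directions immediate.

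## III. Proof of Theorem 1

Put $z_i\triangleq o_i+e_i$, $\mathbf g\triangleq\sum_{i=1}^n\psi(z_i)\mathbf d_i$ and $q\triangleq\Pr(|e_i|\le\lambda/4)$, so that $K_0=4\lambda\mu_p/(vq)$. We first derive a deterministic inequality and then estimate its two sides.

*Deterministic part:* Write $\hat{\boldsymbol\omega}=\boldsymbol\omega_0+R\boldsymbol\theta$ with $R\ge0$ and $\|\boldsymbol\theta\|=1$, and let $x_i\triangleq\mathbf d_i^{\mathrm T}\boldsymbol\theta$. The derivative of the cost in the direction $\boldsymbol\theta$ vanishes at $\hat{\boldsymbol\omega}$, that is, $\sum_ix_i\psi(z_i-Rx_i)=0$. Hence

$$\|\mathbf g\|\ge\boldsymbol\theta^{\mathrm T}\mathbf g=\sum_{i=1}^nx_i\left[\psi(z_i)-\psi(z_i-Rx_i)\right].\tag{5}$$

Every summand is nonnegative, because $\psi$ is nondecreasing. If $|z_i|\le\lambda/4$, then $\psi$ has slope $2$ within distance $\lambda/4$ of $z_i$, so the $i$th summand is at least

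$$2|x_i|\min(R|x_i|,\lambda/4)\ \ge\ 2\min(R,\lambda/4)\min(x_i^2,1).\tag{6}$$

Therefore

$$2\min(R,\lambda/4)\sum_{i:\,|z_i|\le\lambda/4}\min(x_i^2,1)\ \le\ \|\mathbf g\|.\tag{7}$$

*Probabilistic part:* Condition on $\mathbf o$, and relabel so that $o_1=\dots=o_m=0$, where $m\triangleq n-\lfloor\kappa_on\rfloor\ge(1-\kappa_o)n$. Since $(1-x^2/2)^2\ge0$, every real $x$ satisfies

$$\min(x^2,1)\ge x^2-x^4/4.\tag{8}$$

The sum in (7) is thus at least $mP(\boldsymbol\theta)$, where $P$ is the polynomial

$$P(\mathbf u)\triangleq\frac1m\sum_{i=1}^m\mathbb I(|e_i|\le\lambda/4)\left[(\mathbf d_i^{\mathrm T}\mathbf u)^2-\tfrac14(\mathbf d_i^{\mathrm T}\mathbf u)^4\right].$$

For each fixed unit vector $\mathbf u$ we have $\mathbb EP(\mathbf u)=q(1-3/4)=q/4$. Each of the finitely many coefficients of $P$ is an average of $m$ i.i.d. integrable variables, so it converges in probability to its mean. Monomials are at most $1$ in absolute value on the unit sphere, so $\max_{\|\mathbf u\|=1}|P(\mathbf u)-q/4|\to0$ in probability. The law of $P$ does not depend on $\mathbf o$. Hence, for all $n$ beyond a threshold that does not depend on $\mathbf o$, with probability at least $1-v/4$,

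$$\min_{\|\mathbf u\|=1}P(\mathbf u)\ge q/6.\tag{9}$$

Given $\{z_i\}_{i=1}^n$, the vector $\mathbf g$ is $\mathcal N(\mathbf 0,\tau^2\mathbf I_p)$ with $\tau^2=\sum_i\psi(z_i)^2\le\lambda^2n$. Thus $\mathbb E\|\mathbf g\|\le\lambda\mu_p\sqrt n$, and by Markov's inequality, with probability at least $1-3v/4$,

$$\|\mathbf g\|\le\frac{4\lambda\mu_p\sqrt n}{3v}.\tag{10}$$

Both (9) and (10) hold with probability at least $1-v$, and then (7) gives, for every Huber estimate,

$$\min(R,\lambda/4)\le\frac{3\|\mathbf g\|}{qm}\le\frac{K_0}{(1-\kappa_o)\sqrt n}.$$

Once $n$ is so large that the right side is below $\lambda/4$, the minimum must equal $R$. This proves (4). ∎

## IV. A Finite-Sample Bound

Theorem 1 is now proved, and it does not depend on this section. Here we show that (7) also gives a short route to the Gaussian result of [3], in which the dimension may grow with $n$. For this we quote three standard facts.

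- **(a)** If $\varphi$ is bounded and $L$-Lipschitz, and $\varepsilon_i$ are i.i.d. uniform signs independent of the regressors, then, by symmetrization and contraction [10, Lemmas 26.2 and 26.9],
$$\mathbb E\max_{\|\mathbf u\|=1}\sum_{i=1}^k\left[\mathbb E\varphi(\mathbf d_i^{\mathrm T}\mathbf u)-\varphi(\mathbf d_i^{\mathrm T}\mathbf u)\right]\le2L\,\mathbb E\Big\|\sum_{i=1}^k\varepsilon_i\mathbf d_i\Big\|\le2L\sqrt{kp}.$$
- **(b)** Suppose that a function of $k$ independent variables changes by at most $1$ when any one variable is changed. Then it exceeds its mean by more than $\sqrt{kt/2}$ with probability at most $e^{-t}$ [11, Th. 6.2].
- **(c)** If $\mathbf d\sim\mathcal N(\mathbf 0,\mathbf I_p)$, then $\Pr(\|\mathbf d\|>\sqrt p+\sqrt{2t})\le e^{-t}$ [11, Th. 5.6].

*Proposition 1:* Let $y_i=\mathbf d_i^{\mathrm T}\boldsymbol\omega_0+z_i$, where the $\mathbf d_i$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf I_p)$ and the $z_i$ are deterministic. Let $\alpha$ be the fraction of indices with $|z_i|\le\lambda/4$. Let $t>0$ and $s\triangleq\sqrt p+\sqrt{2t}$, and suppose that $\alpha\sqrt n\ge16s$. Then, with probability at least $1-2e^{-t}$, every Huber estimate satisfies

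$$\|\hat{\boldsymbol\omega}-\boldsymbol\omega_0\|\le\frac{2\lambda s}{\alpha\sqrt n}.$$

*Proof:* The function $\varphi(x)=\min(x^2,1)$ is $2$-Lipschitz, takes values in $[0,1]$, and has standard Gaussian mean $1-\sqrt{2/(\pi e)}>1/2$. Apply (a) to the $k=\alpha n$ indices in (7), and (b) to the maximum in (a). With probability at least $1-e^{-t}$, simultaneously for all directions $\boldsymbol\theta$, the sum in (7) is at least

$$k/2-4\sqrt{kp}-\sqrt{kt/2}\ \ge\ k/2-4s\sqrt k\ \ge\ k/4,$$

where we used $\sqrt k\ge\alpha\sqrt n\ge16s$. By (c), $\|\mathbf g\|\le\lambda s\sqrt n$ with probability at least $1-e^{-t}$. On these two events, (7) gives $\min(R,\lambda/4)\le2\lambda s/(\alpha\sqrt n)\le\lambda/8$, so the minimum equals $R$. ∎

Take $\lambda=4$ and $t=(p+1)\ln2$, so that $s\le3\sqrt p$. The squared error is then $O(p/(\alpha^2n))$ with probability at least $1-2^{-p}$, as soon as $n\ge48^2p/\alpha^2$. This is [3, Th. 1.1], with explicit constants.

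## V. Discussion and Concluding Remarks

The convergence theorem of [2] follows, with its original constant, from the deterministic inequality (7) and two elementary probability estimates. The proof also shows why dense outliers do little harm. Their terms in (5) are nonnegative and can be dropped, after which they enter only through $\mathbf g$. Their independence from the regressors keeps $\|\mathbf g\|$ of order $\sqrt n$, whereas the sum in (7) is of order $n$.

The authors of [2] expected that Gaussian regressors are inessential, and [3] established results for a broad class of well-spread designs. The proof of Section III extends directly under a moment condition. Keep the other assumptions of Theorem 1, but let the $\mathbf d_i$ be i.i.d. with mean zero, identity covariance, and $\mathbb E(\mathbf d_i^{\mathrm T}\mathbf u)^4\le M$ for all unit $\mathbf u$. Necessarily $M\ge1$, so (8) gives

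$$\min(x^2,1)\ge\min(x^2/M,1)\ge\frac{x^2}{M}-\frac{x^4}{4M^2}.$$

The corresponding polynomial $P$ has mean at least $3q/(4M)$ on the unit sphere, so (9) holds with $q/(2M)$ in place of $q/6$. Also $\mathbb E\|\mathbf g\|^2\le\lambda^2np$, so (10) holds with $\sqrt p$ in place of $\mu_p$. Theorem 1 therefore remains true with $K_0=4M\lambda\sqrt p/(3vq)$, where $n_0$ may now also depend on the law of the regressors.

## References

[1] P. J. Huber, *Robust Statistics*. New York, NY, USA: Wiley, 1981.

[2] E. Tsakonas, J. Jaldén, N. D. Sidiropoulos, and B. Ottersten, "Convergence of the Huber regression M-estimate in the presence of dense outliers," *IEEE Signal Process. Lett.*, vol. 21, no. 10, pp. 1211–1214, 2014.

[3] T. d'Orsi, G. Novikov, and D. Steurer, "Consistent regression when oblivious outliers overwhelm," in *Proc. Int. Conf. Machine Learning (ICML)*, 2021. Numbering follows arXiv:2009.14774.

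[4] T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, and S. Tiegel, "Consistent estimation for PCA and sparse regression with oblivious outliers," in *Proc. NeurIPS*, 2021, arXiv:2111.02966.

[5] V. J. Yohai and R. A. Maronna, "Asymptotic behavior of M-estimators for the linear model," *Ann. Statist.*, vol. 7, no. 2, pp. 258–268, 1979.

[6] S. Mendelson, "Learning without concentration for general loss functions," *Probab. Theory Relat. Fields*, vol. 171, pp. 459–502, 2018.

[7] P.-L. Loh, "Statistical consistency and asymptotic normality for high-dimensional robust M-estimators," *Ann. Statist.*, vol. 45, no. 2, pp. 866–896, 2017.

[8] T. Sasai and H. Fujisawa, "Adversarial robust weighted Huber regression," arXiv:2102.11120, 2021.

[9] B. Berger, "The fourth moment method," *SIAM J. Comput.*, vol. 26, no. 4, pp. 1188–1207, 1997.

[10] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning: From Theory to Algorithms*. Cambridge, U.K.: Cambridge Univ. Press, 2014.

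[11] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford, U.K.: Oxford Univ. Press, 2013.
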